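# On the Optimization Landscape of Maximum Mean Discrepancy with Several Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often trained by minimizing the Maximum Mean Discrepancy (MMD) for a sum of Gaussian kernels. Existing landscape guarantees for parametric models concern a single kernel, and a sum of benign losses need not be benign. We determine how far apart the kernels may be. For a Gaussian with unknown low-rank covariance and known noise covariance, the landscape is benign whenever the widths $\sigma^2$ lie within a factor of two. This holds for all kernel weights, dimensions, ranks and noise covariances. The constant is exact: every larger ratio admits bad local minima, even for noise that is arbitrarily close to white. The same factor suffices for a symmetric mixture of two Gaussians. In both models, the five-bandwidth kernel of MMD-GAN has bad local minima already in the plane.

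## 1 Introduction

MMD compares two distributions through the expected values of a kernel [1]. It can be estimated from samples alone, which makes it a convenient loss for models that are easy to simulate. The loss is non-convex in the model parameters, so it matters whether gradient descent (GD) can be trapped.

Alon, Globerson and Wiesel [2] showed that it cannot be trapped in three basic models. These are a Gaussian with unknown mean, a Gaussian with rank-one covariance plus white noise, and a symmetric mixture of two Gaussians with any known covariance. Their kernel is one Gaussian of arbitrary width. They also observed that a poorly chosen width leaves large regions where the gradient is tiny.

Practitioners usually avoid choosing a width by adding several kernels [3, 4, 5]. The resulting loss is the sum of the individual losses. Each summand has only global minima, and these minima are the same for all summands, so the practice looks harmless. We ask whether it is: *which widths can be added without creating bad local minima?*

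A single kernel can absorb any noise covariance through a linear change of variables, after which the problem is rotationally symmetric. Two widths generally need two different changes of variables. The symmetry is then lost, and the kernels can pull against each other.

**Our contribution:** We answer the question for the population loss. For the covariance model, any sum of kernels whose widths lie within a factor of two is benign (Theorem 1), and no larger factor has this property (Theorem 2). For the mixture model the same factor is sufficient (Theorem 3). We then give a moment criterion under which a prescribed kernel fails in both models (Theorem 4), and verify it for kernels in common use.

### 1.1 Related Work

The closest work is [2], from which we take the models and the strategy of computing the loss in closed form. Sums of Gaussian kernels are used in moment matching networks [3] and MMD-GAN [4]. Briol et al. [6] studied their statistical efficiency and robustness. We know of no earlier analysis of the local minima that such sums create.

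Two recent papers treat MMD optimization in other settings. Kang et al. [7] shrink the width over time, and prove convergence of a preconditioned method under gradient-dominance and projection-residual assumptions. Logarajah et al. [8] show that enough weighted particles remove poor local minima on the line. Neither covers the models considered here.

Our covariance problem is a Burer–Monteiro factorization [9]. Zhang [10] proved that for an $L$-smooth, $\mu$-strongly convex function of $AA^T$, the sharp condition for a benign landscape at the exact rank is $L/\mu<3$. This does not apply to MMD, which is bounded and hence not strongly convex. We do use the rank-one test directions that are standard in that literature. The limiting polynomial in Theorem 4 is a relative of the weighted PCA counterexample of Li, Zhu and Tang [11]. Lemma 8 is a variant of the classical arguments of Eckart and Young [12] and Tipping and Bishop [13].

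## 2 Problem Setup

Let $\nu$ be a finite, nonzero, positive measure on $(0,\infty)$, and define
$$k_\nu(x,y)=\int e^{-\|x-y\|^2/(2t)}\,d\nu(t).$$
Following [2], we call $t=\sigma^2$ the width. These are exactly the continuous radial kernels that are positive definite in every dimension [14]. For independent $X,X'\sim P_\theta$ and $Y,Y'\sim P_{\theta^*}$, the loss is
$$\mathrm{MMD}(\theta)=\mathbb E\,k_\nu(X,X')+\mathbb E\,k_\nu(Y,Y')-2\,\mathbb E\,k_\nu(X,Y).$$
It is nonnegative and vanishes exactly when $P_\theta=P_{\theta^*}$.

We write $|\cdot|$ for the determinant of a matrix. If $Z\sim\mathcal N(b,C)$ with $C\succeq0$, a standard Gaussian integral gives
$$\mathbb E\,e^{-\|Z\|^2/(2t)}=t^{d/2}\,|C+tI|^{-1/2}\,e^{-\frac12 b^T(C+tI)^{-1}b}.\tag{1}$$

**Definition 1.** A stationary point is a *strict saddle* if its Hessian has a negative eigenvalue. A loss is *benign* if every stationary point is a global minimum or a strict saddle. A local minimum is *bad* if it is not global.

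Both of our models have a known noise covariance $\Sigma\succeq0$, whose smallest eigenvalue we denote by $\lambda$.

**Definition 2.** Suppose the support of $\nu$ has smallest point $t_->0$ and largest point $t_+<\infty$. The *width ratio* is
$$\gamma=\frac{t_++2\lambda}{t_-+2\lambda}\le\frac{t_+}{t_-}.$$

By (1), our losses depend on $\Sigma$ and $t$ only through $2\Sigma+tI$, apart from a factor that can be absorbed in $\nu$. We may therefore replace $(\Sigma,t)$ by $(\Sigma-\lambda I,t+2\lambda)$ and rescale space. When $\gamma\le2$, this lets us assume
$$2\in\operatorname{supp}\nu\subseteq[1,2].\tag{2}$$

For a $C^2$ loss with an $L$-Lipschitz gradient, GD with step size below $1/L$ converges to a strict saddle only from a null set of initial points [15]. In our models the samples are affine in the parameter, and $k_\nu$ has bounded second derivatives when $t_->0$. The gradient is thus Lipschitz. For a benign loss, randomly initialized GD can then almost surely converge only to a global minimum.

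## 3 Theoretical Results

We prove the guarantee for the covariance model (Sec. 3.1), show that its constant is exact (Sec. 3.2), and then treat the mixture model (Sec. 3.3).

### 3.1 Gaussian with Unknown Covariance

Our first model is a linear generator with additive noise. The noise may be singular, and the generator may have more columns than the target requires.

**Theorem 1.** *Let $P_A=\mathcal N(0,AA^T+\Sigma)$ with $A\in\mathbb R^{d\times r}$, and let the target be $P_{A^*}$ for any $A^*\in\mathbb R^{d\times r}$. If $\gamma\le2$, then every stationary point of $\mathrm{MMD}(A)$ either satisfies $AA^T=A^*A^{*T}$ or is a strict saddle.*

*Proof.* Put $M=AA^T$, $S=A^*A^{*T}$, $U=2\Sigma+2M$ and $W=2\Sigma+M+S$. Define
$$Q_t=(U+tI)^{-1},\qquad R_t=(W+tI)^{-1},$$
$$d\alpha=t^{d/2}|Q_t|^{1/2}d\nu,\qquad d\beta=t^{d/2}|R_t|^{1/2}d\nu.$$
By (1), the loss is $\int d\alpha-2\int d\beta$ plus a constant. Its gradient is $2GA$, where
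$$G=\int R_t\,d\beta-\int Q_t\,d\alpha.$$
Let $\Gamma(X)=(\operatorname{tr}X)^2+2\operatorname{tr}(X^2)$ and $H=AE^T+EA^T$. The second derivative in direction $E$ is
$$2\operatorname{tr}(E^TGE)+\int\Gamma(Q_tH)\,d\alpha-\frac12\int\Gamma(R_tH)\,d\beta.\tag{3}$$

Assume (2). Suppose that $A$ is stationary, that (3) is nonnegative for all $E$, and that $M\ne S$. We construct a number $\Phi$ that is both nonnegative and negative.

**Step 1: averaging the widths.** Scale $\nu$ so that $\alpha$ has mass one, and let $\rho$ be the mass of $\beta$. Define $C_1$, $C_2$ and $u$ by
$$(C_1+2M)^{-1}=\int Q_t\,d\alpha,\qquad (C_2+M+S)^{-1}=\frac1\rho\int R_t\,d\beta,\qquad u=\int\frac{d\alpha}{t}.$$
By (2), $\frac12\le u<1$. Lemma 5(a) gives $0\prec C_2\preceq2uC_1$.

Let $\ell_t=\log|W+tI|-\log|U+tI|$. Since $\ell_t=2\log(d\alpha/d\beta)$, we have $\int\ell_t\,(d\alpha-d\beta)\ge0$. Apply Lemma 7 to $(U,W,\alpha)$ and to $(W,U,\beta/\rho)$. This gives
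$$0\le\int\ell_t\,(d\alpha-d\beta)\le\log\frac{|C_1+M+S|}{|C_1+2M|}+\rho\log\frac{|C_2+2M|}{|C_2+M+S|}=:\Phi.\tag{4}$$

**Step 2: the first-order condition.** Change coordinates by an invertible matrix $L$. Thus $A,E$ become $LA,LE$, the matrices $M,S,C_1,C_2$ transform as $X\mapsto LXL^T$, and $Q_t,R_t,G$ transform as $X\mapsto L^{-T}XL^{-1}$. This preserves (3), (4) and the conclusions of Lemma 5. Choose $L$ so that
$$C_1=I,\qquad M=\operatorname{diag}(m_1,\dots,m_d),$$
with $m_1\ge\dots\ge m_n>0$ and $m_j=0$ for $j>n$.

Put $T=C_2+S\succ0$, so that $G=\rho(T+M)^{-1}-(I+2M)^{-1}$. Stationarity says that $Ge_i=0$ for $i\le n$. Each such $e_i$ is therefore an eigenvector of $T$. After rotating the other coordinates, $T=\operatorname{diag}(\tau_1,\dots,\tau_d)$, where
$$\tau_i+m_i=\rho(1+2m_i)\qquad(i\le n).\tag{5}$$

**Step 3: the second-order condition.** Fix $j>n$ and a unit vector $v$. Put $a=Av$ and
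$$B(X)=(a^TXa)X_{jj}+2(a^TXe_j)^2.$$
Taking $E=e_jv^T$ in (3) gives
$$0\le\frac\rho{\tau_j}-1+2\int B(Q_t)\,d\alpha-\int B(R_t)\,d\beta.\tag{6}$$
If $n<r$, we can choose $a=0$, and we obtain $\tau_j\le\rho$.

If $n=r$, write $m=m_r$ and choose $v=A^Te_r/\sqrt m$, so that $a=\sqrt m\,e_r$. We claim that
$$(1+m)\tau_j<\tau_r+2m.\tag{7}$$
Since $B$ is a quadratic form, every probability measure $\pi$ satisfies
$$\int B(X_t)\,d\pi=B\Big(\int X_t\,d\pi\Big)+\iint_{t<t'}B(X_t-X_{t'})\,d\pi(t)\,d\pi(t').$$
For $X_t=R_t$ the double integral is nonnegative, because $R_t\succeq R_{t'}$. Using (5), we get
$$\int B(R_t)\,d\beta\ge\frac{m}{(1+2m)\tau_j}.$$
For $X_t=Q_t$, Lemmas 5(b,c) and 6 bound the double integral by $2(1-u)B(K)$. Here $K=(I+2M)^{-1}-(2I+2M)^{-1}$ is diagonal. Hence
$$\int B(Q_t)\,d\alpha\le\frac m{1+2m}+\frac{m(1-u)}{2(1+m)(1+2m)}.$$
Substitute both bounds in (6), multiply by $1+2m$, and use (5). The result is
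$$\frac{\tau_r}{\tau_j}\ge\frac{1+um}{1+m}.$$
If $\tau_r\le2u$, this gives (7), since
$$(1+m)\tau_j-\tau_r\le\tau_r\,\frac{m(2-u+m)}{1+um}\le2m\,\frac{u(2-u)+um}{1+um}<2m.$$
If $\tau_r>2u\ge1$, then (5) forces $\rho>\frac12$, and so $\tau_1\ge\dots\ge\tau_r>2u$. But $T\preceq2uI+S$ has at most $r$ eigenvalues above $2u$. Thus $\tau_j\le2u<\min(\tau_r,2)$, and (7) holds again.

**Step 4: a low-rank approximation problem solved by $M$.** Let $D=I+T+3M$ and $y_*=1/(1+\rho)$, and put
$$Y_0=D^{-1/2}(I+M)D^{-1/2}=\operatorname{diag}(y_1,\dots,y_d).$$
By (5),
$$y_i=y_*\frac{1+m_i}{1+2m_i}\quad(i\le n),\qquad y_j=\frac1{1+\tau_j}\quad(j>n).$$
In particular $y_1\le\dots\le y_n<y_*$. If $n<r$, Step 3 gives $y_j\ge y_*$ for all $j>n$. If $n=r$, then $y_r=(1+m)/(1+\tau_r+3m)$, and (7) says exactly that $y_j>y_r$.

Lemma 8 now applies. Consider the function
$$X\mapsto\log|I+M+X|+\rho\log|T+2M-X|$$
on matrices $0\preceq X\prec T+2M$ of rank at most $r$. Up to a constant, it is the function in that lemma evaluated at $Z=D^{-1/2}XD^{-1/2}$. Since $m_i/D_{ii}=y_*-y_i$ for $i\le n$, its unique maximizer is $X=M$.

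The matrix $X=S$ is feasible, because $T+2M-S=C_2+2M\succ0$. The value at $S$ minus the value at $M$ is $\Phi$. Hence $\Phi<0$, contradicting (4). ∎

The theorem places no restriction on the number of kernels or their weights. Widths in an interval $[t,2t]$ can therefore be combined without any knowledge of the data or the noise.

### 3.2 Gaussian with Unknown Covariance and Separated Widths

The next theorem shows that the constant two is exact. Two kernels and two noise levels suffice, and the noise levels may be arbitrarily close.

**Theorem 2.** *Fix $0\le\lambda_1<\lambda_2$ and $t_1>0$. Let $t_2>t_1$, $d=2r$ and $\Sigma=\operatorname{diag}(\lambda_1I_r,\lambda_2I_r)$. Suppose that one of the following holds:*

*(a) $t_2$ is any width with $\gamma>2$, and $r$ is sufficiently large;*

*(b) $r\ge1$ is any rank, and $t_2$ is sufficiently large.*

*Then there are $w_1,w_2>0$ and $A^*$ such that the loss for $\nu=w_1\delta_{t_1}+w_2\delta_{t_2}$ has a bad local minimum.*

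*Proof.* We place the target in the noisier block and the candidate in the other:
$$A^*=\sqrt s\begin{pmatrix}0\\I_r\end{pmatrix},\qquad A=\sqrt m\begin{pmatrix}I_r\\0\end{pmatrix}.$$
Put $p=t+2\lambda_1$ and $q=t+2\lambda_2$, and write $p_i,q_i$ for their values at $t_i$. In the notation preceding (3),
$$\vartheta:=\frac{d\beta}{d\alpha}=\left(\frac{(p+2m)\,q}{(p+m)(q+s)}\right)^{r/2}.$$
Define the following functions of $t$:
$$g=\frac\vartheta{p+m}-\frac1{p+2m},\qquad h_1=\frac1{(p+2m)^2}-\frac\vartheta{2(p+m)^2},$$
$$h_2=\frac{p\,\vartheta}{(p+m)(q+s)}-\frac p{(p+2m)\,q}.$$
The gradient at $A$ is $2A\int g\,d\alpha$. When it vanishes, (3) for a direction with upper block $E_1$ and lower block $E_2$ equals
$$m\,\Gamma(E_1+E_1^T)\int h_1\,d\alpha+2\|E_2\|_F^2\int h_2\,d\alpha.$$

We will arrange $g(t_1)<0<g(t_2)$. Choosing the weights so that $\alpha(\{t_i\})=1/|g(t_i)|$ then makes $A$ stationary. If both integrals above are positive, the Hessian is positive definite on the slice $E_1=E_1^T$. The polar decomposition of the upper block moves any matrix near $A$ to a nearby point of this slice, without changing its covariance. So $A$ is a local minimum, and it is bad because $AA^T\ne A^*A^{*T}$.

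In case (a), let $\delta=q-p>0$ and $m=(\gamma-1)\delta$. Since $\gamma>2$, we have $m>\delta$. Now $\vartheta>1$ exactly when
$$s<m\,\frac{p+\delta}{p+m}.$$
The right side is less than $m$ and strictly increasing in $t$. Choose $s$ strictly between its values at $t_1$ and $t_2$.

As $r\to\infty$, we get $\vartheta(t_1)\to0$ and $\vartheta(t_2)\to\infty$. Thus $g$ eventually has the required signs, and
$$\int h_1\,d\alpha\to\frac1{p_1+2m}-\frac1{2(p_2+m)},\qquad \int h_2\,d\alpha\to\frac{p_2}{q_2+s}-\frac{p_1}{q_1}.$$
The first limit is positive because $2p_2>p_1$. The second is positive because $p_2=\gamma p_1$ and $q_2+s<q_2+m=\gamma q_1$. Case (b) is completed in Appendix A.1. ∎

At this minimum the narrow kernel mainly sees repulsion between generated samples, which pushes $A$ outward. The wide kernel pulls $A$ inward, and the two forces cancel. The narrow kernel also prefers to spread samples in the less noisy directions, and this blocks the rotation toward $A^*$. The learned subspace is orthogonal to the true one, although either kernel alone gives a benign loss.

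### 3.3 Mixture of Two Gaussians with Unknown Mean

The same range of widths is safe for the mixture model of [2].

**Theorem 3.** *Let $P_\mu=\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ and $\mu^*\ne0$. If $\gamma\le2$, then every stationary point of $\mathrm{MMD}(\mu)$ other than $\pm\mu^*$ is a strict saddle, with negative curvature in direction $\mu^*$.*

*Proof.* Assume (2), and let $\langle a,b\rangle_t=a^T(2\Sigma+tI)^{-1}b$. Define the following functions of $t\in[1,2]$:
$$x=\|\mu\|_t^2,\qquad y=\|\mu^*\|_t^2,\qquad z=\langle\mu,\mu^*\rangle_t,\qquad \eta=e^{(y-3x)/2}.$$
For $t\le t'$ we have
$$\|a\|_{t'}^2\le\|a\|_t^2\le(t'/t)\,\|a\|_{t'}^2.\tag{8}$$
By (1), the loss is a constant plus the integral of $\frac12e^{-2x}-2e^{-(x+y)/2}\cosh z$ against a positive measure. Differentiate the integrand and drop the common positive factor $2e^{-(x+y)/2}$. Its derivative in direction $e$ and its second derivative in direction $\mu^*$ become, respectively,
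$$f_e=\langle\mu,e\rangle_t(\cosh z-\eta)-\langle\mu^*,e\rangle_t\sinh z,$$
$$F=(4z^2-y)\eta+(y-y^2-z^2)\cosh z+2yz\sinh z.$$
At $\mu=0$ we have $F<0$. Let $\mu\notin\{0,\pm\mu^*\}$. By (8), the ratio $y/x$ varies by at most a factor of two over $[1,2]$.

*Case (A): $z$ never vanishes.* We show that $\mu$ is not stationary. Changing the sign of $\mu^*$ if necessary, assume $z>0$. Note that $x+y-2z>0$.

If $y\ge x$ for all $t$, then $z<y$ and $\eta\ge e^{-y}$. Hence
$$-f_{\mu^*}\ge z(e^{-y}-e^{-z})+(y-z)\sinh z\ge(y-z)(\sinh z-z)>0.$$
Otherwise $y<2x$ for all $t$, so $\eta<1$. Then
$$\begin{aligned}f_{\mu-\mu^*}&=(x-z)(\cosh z-\eta)+(y-z)\sinh z\\&=(x+y-2z)\sinh z+(x-z)(e^{-z}-\eta).\end{aligned}$$
The first line is positive if $x-z$ and $y-z$ are both nonnegative. If they have opposite signs, the second line is positive, because $2\log(\eta e^z)=(y-z)-3(x-z)$.

*Case (B): $z$ vanishes at some $t_0$.* Let $\kappa=4\max_t z^2/x$. Appendix A.2 shows that if $\mu$ is stationary, then
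$$F-(2-\kappa)f_\mu<0\qquad\text{for all }t\in[1,2].\tag{9}$$
The term $f_\mu$ integrates to zero by stationarity, so the curvature in direction $\mu^*$ is negative. ∎

For a single width, these formulas place the nonzero saddles at $z=0$, $x=y/3$. The statement in [2] has $x=y$, but its conclusion that the landscape is benign is unaffected.

## 4 Examples

The weights in Theorem 2 are chosen adversarially and may be very unequal. We now fix the kernel in advance. Assuming $\int t^{-3/2}d\nu<\infty$, define
$$\chi(\nu)=\frac{\int t^{-3/2}\,d\nu\ \int t^{1/2}\,d\nu}{\big(\int t^{-1/2}\,d\nu\big)^2}\in[1,\infty].$$

**Theorem 4.** *If $\chi(\nu)>(7+4\sqrt3)/3\approx4.64$, there are $\Sigma\succ0$ and a target parameter in $\mathbb R^2$ for which both the rank-one covariance model and the mixture model have a bad local minimum.*

*Proof.* Write $a$ for the parameter of either model. The kernel is the Fourier transform of the measure $\int\mathcal N(0,I/t)\,d\nu$. Let $\Lambda$ be this measure multiplied by $e^{-\omega^T\Sigma\omega}$. Then
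$$\mathrm{MMD}(a)=\int\big(\phi(\omega^Ta)-\phi(\omega^Ta^*)\big)^2d\Lambda(\omega),$$
where $\phi(v)=e^{-v^2/2}$ for the covariance model and $\phi(v)=\cos v$ for the mixture.

In both cases $|\phi(v)-1+v^2/2|\le v^4/8$, and $\Lambda$ has all moments. Replace $(a,a^*)$ by $(\varepsilon a,\varepsilon a^*)$ and multiply the loss by $4\varepsilon^{-4}$. As $\varepsilon\to0$, it converges locally uniformly to
$$P(a)=\int\big((\omega^Ta)^2-(\omega^Ta^*)^2\big)^2d\Lambda.$$
It suffices to find a strict local minimum of $P$ with positive value. For small $\varepsilon$, the minimum of the rescaled loss on a small disc around that point is then interior and positive.

Take $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2)$, $p=t+2\lambda_1$ and $q=t+2\lambda_2$. The moments $J_{ij}=\int\omega_i^2\omega_j^2\,d\Lambda$ are
$$J_{11}=\int\frac{3t\,d\nu}{p^{5/2}q^{1/2}},\qquad J_{12}=\int\frac{t\,d\nu}{p^{3/2}q^{3/2}},\qquad J_{22}=\int\frac{3t\,d\nu}{p^{1/2}q^{5/2}}.$$
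Let $w=J_{12}/\sqrt{J_{11}J_{22}}$. This ratio is unchanged if $q$ is replaced by $q/(2\lambda_2)$. Monotone convergence then gives $w\to1/(3\sqrt\chi)$ as $\lambda_1\to0$ and $\lambda_2\to\infty$. By the hypothesis, we can fix $\Sigma\succ0$ with $w<2/\sqrt3-1$.

Set $a^*=(J_{11}^{-1/4},J_{22}^{-1/4})$ and $a=\big((\zeta+\xi)a_1^*,(\zeta-\xi)a_2^*\big)$. Expanding,
$$P=2(1+w)(\xi^2+\zeta^2-1)^2+8(1-w)\xi^2\zeta^2+4w(\xi^2-\zeta^2+1)^2.$$
On the line $\zeta=0$, this has a strict local minimum of positive value at $\xi^2=(1-w)/(1+3w)>1/\sqrt3$. At that point, the derivative with respect to $\zeta^2$ is $4(1+3w)(3\xi^4-1)>0$. So it is a strict local minimum in the plane. ∎

Table 1 evaluates the criterion, with each kernel applied directly to the data.

| Kernel | $\chi(\nu)$ | Theorem 4 applies |
|---|---|---|
| Equal weights on $\sigma$ and $b\sigma$ | $b-1+1/b$ | for all $b\ge5.5$ |
| Equal weights on $\sigma\in\{1,2,4,8,16\}$, as in [4] | $151/16$ | yes |
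| Inverse multiquadric, $d\nu\propto t^{-3/2}e^{-1/(2t)}dt$ | $\infty$ | yes |

*Table 1: Kernels that admit bad local minima in both models.*

## 5 Conclusions

Adding Gaussian kernels can create local minima that none of them has alone. For the low-rank covariance model, a factor of two in $\sigma^2$ is exactly the range that is safe for all weights, ranks and noise covariances. Common choices lie well outside this range and can fail in two dimensions.

Our results concern the population loss, and they do not exclude iterates that drift to infinity. We have not determined the best constant at a fixed rank or for the mixture model. For the mixture and for rank one, our theorems place it between $2$ and $5.5^2$.

## A PROOFS OF MAIN RESULTS

### A.1 End of Proof of Theorem 2

Fix $r$. We choose $s$, then $m$, then $t_2$.

We have $(p+2m)/(p+m)\le2$, so $\vartheta(t_1)\le(2q_1/(q_1+s))^{r/2}$. This tends to zero as $s\to\infty$, uniformly in $m$. At $t_1$ we therefore eventually have $g<0$ and $h_1>0$, and $h_2/|g|\to-p_1/q_1$, all uniformly in $m$. Fix $b\in(p_1/q_1,1)$. Then fix $s$ so large that these signs hold and $h_2(t_1)/|g(t_1)|>-b$ for every $m>0$.

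For fixed $m$ and $t\to\infty$, we have $\vartheta=1+r(m-s)/(2t)+O(t^{-2})$. Consequently
$$t^2g\to\frac{(r+2)m-rs}2,\qquad t^2h_1\to\frac12,\qquad t^2h_2\to\frac{(r+2)(m-s)}2.$$
Fix $m>s$ so large that the ratio of the third limit to the first exceeds $b$. For all large $t_2$, we then have $g>0$, $h_1>0$ and $h_2/g>b$ at $t_2$. Both $\int h_1\,d\alpha$ and $\int h_2\,d\alpha$ are positive. ∎

### A.2 End of Proof of Theorem 3

We first prove that for all $t\in[1,2]$,
$$z^2\le\frac{xy}9,\qquad \kappa\le0.7\,y,\qquad x\le\frac{22}{27}\,y.\tag{10}$$

Normalize $\mu,\mu^*$ to be orthonormal for $\langle\cdot,\cdot\rangle_{t_0}$, and let $N$ be their Gram matrix for $\langle\cdot,\cdot\rangle_t$. By (8), its eigenvalues lie between $1$ and $c=t_0/t$. Wielandt's inequality [16] says that a positive definite matrix with condition number at most $k$ satisfies $N_{12}^2\le\big(\frac{k-1}{k+1}\big)^2N_{11}N_{22}$. Taking $k=2$ gives the first bound.

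Next, the first diagonal entry of $(N-I)(N-cI)\preceq0$ gives
$$N_{12}^2\le(N_{11}-1)(c-N_{11})\le(\sqrt c-1)^2N_{11}.$$
By (8), $y(t_0)\le(2/t_0)\,y(t')$ for every $t'\in[1,2]$. Hence
$$\frac{z(t)^2}{x(t)}\le2\big(t^{-1/2}-t_0^{-1/2}\big)^2y(t')\le(\sqrt2-1)^2y(t').$$
This proves the second bound, as $4(\sqrt2-1)^2<0.7$.

Both $F$ and $f_\mu$ are even in $z$, so from now on we take $z\ge0$. Write $f_\mu=x\delta$, where
$$\delta=h-\eta,\qquad h=\cosh z-\frac zx\sinh z.$$
If $y<\frac{27}{11}x$, then $z<x$, and $h$ is a convex combination of $e^z$ and $e^{-z}$. Jensen's inequality gives $h\ge e^{-z^2/x}\ge e^{-y/9}>\eta$. Thus
$$\delta\le0\quad\Longrightarrow\quad y\ge\tfrac{27}{11}x.\tag{11}$$
Stationarity forces $\delta\le0$ at some width. Since $y/x$ varies by at most a factor of two, the third bound follows.

The left side of (9) equals
$$(y-2x)\delta+(\kappa x-4z^2)\delta-\Pi,\tag{12}$$
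where
$$\Pi=(y^2-3z^2)\cosh z-\Big(2y+\frac{y-4z^2}x\Big)z\sinh z.$$
By definition $\kappa x-4z^2\ge0$. We will use $\sinh z\le\cosh z$ and
$$\frac yx\,z\sinh z\le\frac yx\,z^2\cosh z\le\frac{y^2}9\cosh z.$$

*Suppose $\delta\le0$.* By (11), $y>2x$, and so $z<y/4$. The first two terms of (12) are nonpositive, and
$$\Pi\ge\big(1-\tfrac3{16}-\tfrac12-\tfrac19\big)y^2\cosh z>0.$$

*Suppose $\delta>0$.* Then $z<x$, since otherwise $y\ge9x$ and $h\le e^{-z}<1<\eta$. Using $\delta\le h$,
$$\begin{aligned}\Pi-(\kappa x-4z^2)\delta&\ge(y^2+z^2-\kappa x)\cosh z-\Big(2y-\kappa+\frac yx\Big)z\sinh z\\&\ge\Big[(y-z)^2-0.7\,y(x-z)-\frac{y^2}9\Big]\cosh z.\end{aligned}$$
Put $b=\sqrt{x/y}$, so that $b<0.91$ by (10). The bracket decreases in $z$ on $[0,by/3]$. It is therefore at least $y^2\varphi(b)$, where
$$\varphi(b)=\tfrac89-\tfrac{13}{30}b-\tfrac{53}{90}b^2>\varphi(0.91)>0.$$
If $y\le2x$, this shows that (12) is negative.

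If $y>2x$, then $z<y/4$ and $\varphi(b)>\varphi(0.71)>\frac14$. Moreover,
$$\delta\le h\log(h/\eta)\le\tfrac12(3x+2z-y)\cosh z.$$
The AM–GM inequality now gives
$$(y-2x)\delta\le\tfrac18(x+2z)^2\cosh z\le\tfrac18y^2\cosh z,$$
so (12) is negative in this case too. ∎

## B LEMMAS

**Lemma 5.** *In Step 1 of the proof of Theorem 1, put $K=(C_1+2M)^{-1}-(2C_1+2M)^{-1}$ and $c(t,t')=2(t'-t)/(ut')$. Then:*

*(a) $C_1\succ0$ and $0\prec C_2\preceq2uC_1$;*

*(b) $0\preceq Q_t-Q_{t'}\preceq c(t,t')K$ for $1\le t<t'\le2$;*

*(c) $\iint_{t<t'}c(t,t')^2\,d\alpha(t)\,d\alpha(t')\le2(1-u)$.*

*Proof.* For $x\ge0$, define $h(x)\in[1,2]$ by $\frac1{x+h(x)}=\int\frac{d\alpha}{x+t}$. Then $C_1=2\Sigma+h(U)$.

(a) The quantity $1/(x+t)$ is concave in $1/t$, so Jensen's inequality gives $h\ge1/u$. Hence $C_1\succeq2\Sigma+I/u$. The analogous representation of $C_2$ gives $2\Sigma+I\preceq C_2\preceq2\Sigma+2I$. The claim follows since $2u\ge1$.

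(b) Since $C_1\succeq h(U)$ and $C_1+2M=U+h(U)$,
$$K\succeq(U+h(U))^{-1}-(U+2h(U))^{-1}.$$
The right side and $Q_t-Q_{t'}$ are functions of $U$, so we compare them at an eigenvalue $x$. From $x+t\le t(x+1)$ we get $\frac1{x+h}\ge\frac u{x+1}$. Also $\frac h{x+2h}\ge\frac1{x+2}$ and $x+t'\ge t'(x+2)/2$. Therefore
$$\frac{t'-t}{(x+t)(x+t')}\le\frac{2(t'-t)}{t'(x+1)(x+2)}\le c(t,t')\,\frac h{(x+h)(x+2h)}.$$

(c) We have $2t(t'-t)\le t'^2/2\le t'$. We also have $t'-t\le(t'-1)(2-t)$, since the difference is $(t-1)(2-t')$. Together these give
$$u^2c(t,t')^2\le2\Big(1-\frac1{t'}\Big)\Big(\frac2t-1\Big).$$
The right side is nonnegative on $[1,2]^2$. Its integral over that square is $2(1-u)(2u-1)\le2(1-u)u^2$. ∎

**Lemma 6.** *If $K\succ0$ is diagonal and $0\preceq X\preceq K$, then $X_{ii}X_{jj}+2X_{ij}^2\le K_{ii}K_{jj}$ for $i\ne j$.*

*Proof.* Rescale so that $K=I$, and put $p=X_{ii}$ and $q=X_{jj}$. Then $X_{ij}^2$ is at most both $pq$ and $(1-p)(1-q)$, and hence at most their geometric mean. By Cauchy–Schwarz,
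$$pq+2X_{ij}^2\le\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)^2\le1.\qquad∎$$

**Lemma 7.** *Let $U,W\succeq0$. For a probability measure $\pi$ on $[1,2]$, put $Q_\pi=\int(U+tI)^{-1}d\pi$. Then*
$$\int\log\frac{|W+tI|}{|U+tI|}\,d\pi\le\log\frac{|Q_\pi^{-1}+W-U|}{|Q_\pi^{-1}|}.$$

*Proof.* Let $\Delta=W-U$. The right side is $f(\pi)=\log|I+Q_\pi\Delta|$. It is well defined because $Q_\pi^{-1}+\Delta\succeq W+I$. The left side is $\int f(\delta_t)\,d\pi$.

Suppose $H=Q_{\pi_1}-Q_{\pi_0}\succeq0$. Along the segment from $\pi_0$ to $\pi_1$, the second derivative of $f$ is
$$-\operatorname{tr}(HZHZ)=-\|H^{1/2}ZH^{1/2}\|_F^2\le0,$$
where $Z=\Delta(I+Q_\pi\Delta)^{-1}$ is symmetric. So $f$ is concave on such a segment.

For finitely supported $\pi$, take $\pi_1$ to be the point mass at its smallest atom and $\pi_0$ to be the normalized remainder. Then $H\succeq0$, and the claim follows by induction on the number of atoms. Both sides are weakly continuous in $\pi$, which gives the general case. ∎

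**Lemma 8.** *Let $\rho>0$, $y_*=1/(1+\rho)$ and $Y_0=\operatorname{diag}(y_1,\dots,y_d)$ with entries in $(0,1)$. Suppose $0\le n\le r$ and $y_1\le\dots\le y_n<y_*$. Suppose also that either $y_j\ge y_*$ for all $j>n$, or $n=r$ and $y_j>y_r$ for all $j>r$. Among matrices $0\preceq Z\prec I-Y_0$ of rank at most $r$, the function*
$$\log|Y_0+Z|+\rho\log|I-Y_0-Z|$$
*has the unique maximizer $Z_0=\operatorname{diag}(y_*-y_1,\dots,y_*-y_n,0,\dots,0)$.*

*Proof.* The superlevel sets are compact, so a maximizer $Z$ exists. Put $Y=Y_0+Z$. For any matrix $N$, the curve $(I+\varepsilon N)Z(I+\varepsilon N)^T$ is feasible for small $\varepsilon$. Differentiating along these curves gives
$$\big(Y^{-1}-\rho(I-Y)^{-1}\big)Z=0.$$
Multiplying by $Y(I-Y)$, we obtain $YZ=y_*Z$. Hence $Y_0Z=y_*Z-Z^2$ is symmetric, and $Y_0$ commutes with $Z$.

In a common eigenbasis, adding $Z$ raises at most $r$ eigenvalues of $Y_0$ to $y_*$ and leaves the others unchanged. The function $\log y+\rho\log(1-y)$ is strictly increasing on $(0,y_*]$. So each raise has a positive gain, and smaller eigenvalues gain strictly more. Under either hypothesis, the only optimal choice is to raise exactly $y_1,\dots,y_n$. These are strictly below the other eigenvalues, so their eigenvectors span the first $n$ coordinates. Thus $Z=Z_0$. ∎
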